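# PROJECTION METHODS WITHOUT SPURIOUS RITZ VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the $\epsilon$-pseudospectrum of a matrix or bounded Hilbert space operator $A$ lie in a compact set $E$ bounded by finitely many curves, each of length at least $\epsilon$ and of total length $\ell$. The set need not be convex or connected. We prove that every finite-dimensional trial space has a Petrov–Galerkin projection whose Ritz values lie in $E$ and whose functional calculus on $E$ is bounded by $1100(\ell/\epsilon)^7$, in all dimensions. For the Arnoldi process, one change of the last column of the Hessenberg matrix then matches GMRES at every shift outside $E$, up to a factor independent of the iteration number. The result is an existence theorem, and the projection depends on $E$.

**Key words.** Krylov subspace methods, Petrov–Galerkin methods, spectral pollution, pseudospectra, shifted systems, matrix functions, error bounds

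**AMS subject classifications.** 65F10, 65F15, 65F60, 47A58

## 1. Introduction

We consider projection methods for the family of linear systems

$$(z-A)x=b,\qquad z\in\mathbf C,$$

where $A$ is a complex matrix or a bounded operator on a complex Hilbert space.

Hochbruck and Lubich [14] bound the errors of BiCG, QMR, FOM, and GMRES by a polynomial approximation term times a factor that involves a projection. For GMRES this projection is orthogonal, while for the Galerkin methods its norm is not under control. The Galerkin methods have a different advantage. Their test space does not depend on $z$, so they replace $A$ by one small square matrix $B$. Ritz values, approximations of $f(A)b$, collinear residuals, and restarts all come from this matrix. We ask whether one method can have both advantages: is there a single test space that is stable for all shifts at which $A$ itself is well behaved?

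The answer is known in special geometries. Orthogonal projection is stable outside the numerical range of $A$, which is the basis of the bounds for matrix functions in [1, 13]. Harmonic Ritz values [17] avoid one disk. For positive real matrices and real shifts of one sign, modified Arnoldi methods with convergent restarts are given in [8, 9]; see also [12]. Inside the numerical range, orthogonal projection fails badly. Arbitrary Arnoldi Ritz values can occur for a given spectrum [6], and in Hilbert space every point of the essential numerical range can be a limit of Ritz values [3].

Several remedies have been studied. Testing with a fixed multiplier confines the pollution to a possibly nonconvex set that depends on the multiplier [2]. Rectangular truncations are free of pollution [4, 21], but yield no square matrix. A Gaussian test space preserves the conditioning of a given simple eigenpair up to a dimension-dependent factor [19], without locating the other Ritz values. In control theory the choice of a test space is a pole placement problem. Its solvability is well understood, also in Hilbert space [11], but it can be extremely ill conditioned [16]. We know of no earlier bound that is uniform in the dimension for general trial spaces and general regions.

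In this paper we obtain such a bound. If the $\epsilon$-pseudospectrum lies in a set $E$ as in the abstract, then a suitable projected matrix inherits the Cauchy estimate of $A$ on $E$, with a constant polynomial in $\ell/\epsilon$ (Theorem 1). This gives quasi-optimal errors and residuals for all shifts outside $E$ at once, and pseudospectral error bounds for matrix functions and restarts (section 4).

A dimension-free bound also holds when no enclosure $E$ is known, provided that the trial space contains one approximate eigenvector. The constant is then exponential in a power of $1/\epsilon$, and we show that this cannot be avoided (section 5). The test spaces are obtained by maximizing determinants. We do not analyze the cost of computing them, and we do not expect our exponents to be sharp.

## 2. The methods

Let $\mathcal V$ be a trial space of finite dimension $m\ge1$, and put $\mathcal X=\mathcal V+A\mathcal V$. A *Petrov–Galerkin method* is given by a bounded projection $Q$ onto $\mathcal V$. Its test space is $(\ker Q)^\perp$, its projected operator is

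$$B=QA|_{\mathcal V},$$

and its *Ritz values* are the eigenvalues of $B$. If $z$ is not a Ritz value, the method approximates $x(z)=(z-A)^{-1}b$ by

$$x_m(z)=(z-B)^{-1}Qb .$$

The residual is $P(z)b$, where

$$P(z)=I-\Pi(z),\qquad \Pi(z)=(z-A)(z-B)^{-1}Q .$$

Here $\Pi(z)$ is the projection onto $(z-A)\mathcal V$ along $\ker Q$. Every nonzero projection $\Pi$ in a Hilbert space satisfies $\|I-\Pi\|\le\|\Pi\|$; see [20]. Since $P(z)$ annihilates $(z-A)\mathcal V$, the argument of [14] gives

$$\|P(z)b\|\le\|\Pi(z)\|\,d_z(b),\qquad d_z(b):=\min_{v\in\mathcal V}\|b-(z-A)v\| .\tag{2.1}$$

The *Arnoldi process* started with a unit vector $b$ gives an orthonormal basis $V_m$ of the Krylov space $\mathcal K_m$ and a relation $AV_m=V_{m+1}\widetilde H_m$. Let $H_m$ be the upper square block of $\widetilde H_m$. For $\mathcal V=\mathcal K_m$, the projections with test space in $\mathcal X$ are $Q=V_m[I_m,\ y]V_{m+1}^*$ with $y\in\mathbf C^m$. Then $B$ is represented by

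$$\widehat H_m=H_m+h_{m+1,m}\,y\,e_m^T.\tag{2.2}$$

FOM corresponds to $y=0$, and $d_z(b)$ is the GMRES residual norm for the shift $z$.

We use the functions

$$\sigma(z)=\|(z-A)^{-1}\|^{-1},\qquad \sigma_{\mathcal V}(z)=\min_{v\in\mathcal V,\ \|v\|=1}\|(z-A)v\|,$$

with $\sigma=0$ on the spectrum. Both have Lipschitz constant 1, and $\sigma\le\sigma_{\mathcal V}$. The $\epsilon$-pseudospectrum is $\Lambda_\epsilon=\{z:\sigma(z)\le\epsilon\}$.

For a given $\epsilon>0$ we call a compact set $E$ *admissible* if

- it is the closure of its interior and contains a disk of radius $\epsilon$;
- its boundary $\Gamma$ consists of finitely many disjoint piecewise smooth Jordan curves, each of length at least $\epsilon$.

We orient $\Gamma$ positively, denote its length by $\ell$, and write

$$\lambda=\ell/\epsilon\ \ge 2\pi,\qquad \|f\|_E=\max_E|f| .$$

The letter $C$ denotes absolute constants.

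## 3. Stability bounds

Suppose that $E$ is admissible and that

$$\text{the spectrum of }A\text{ lies in }E,\qquad \|(\zeta-A)^{-1}\|\le1/\epsilon\quad(\zeta\in\Gamma).\tag{3.1}$$

Cauchy's formula then gives $\|f(A)\|\le(\lambda/2\pi)\|f\|_E$. Our main result carries an estimate of this kind over to every trial space.

**THEOREM 1.** *Let $E$ be admissible and let (3.1) hold. For every finite-dimensional subspace $\mathcal V$ there is a projection $Q$ onto $\mathcal V$, with test space in $\mathcal V+A\mathcal V$, such that all Ritz values lie in $E$ and*

$$\|f(B)Q\|\le K\,\|f\|_E,\qquad K=1100\,(\ell/\epsilon)^7,\tag{3.2}$$

*for every function $f$ analytic in a neighborhood of $E$. In particular,*

$$\|Q\|\le K,\qquad \|(z-B)^{-1}Q\|\le K/\operatorname{dist}(z,E)\quad(z\notin E).$$

*The projection is constructed from $E$, $\epsilon$, and the restriction of $A$ to $\mathcal V$.*

*Remark.* Even $\|Q\|$ alone must grow at least linearly with $\lambda$. Let $A=\begin{bmatrix}0&a\\0&0\end{bmatrix}$ with $a>0$, let $E$ be the unit disk, and take $\epsilon=1/(1+a)$. If $\mathcal V$ is spanned by $v=(a,2)^T$, then $(2-B)v=Q(0,4)^T$. A Ritz value in $E$ therefore forces $\|Q\|\ge a/4$.

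The proof has two steps. We first clear a thin strip around $\Gamma$ of Ritz values. We then move the Ritz values outside $E$ onto $\Gamma$. The first step rests on the following lemma, which says that Ritz values can be kept out of any set of small area, however large $m$ is.

**LEMMA 2.** *Let $G\subset\mathbf C$ be a nonempty bounded open set of area $a<\pi\epsilon^2/2$ on which $\sigma_{\mathcal V}\ge\epsilon$. There is a projection $Q_0$ onto $\mathcal V$, with test space in $\mathcal X$ and $\|Q_0\|\le3$, that has no Ritz value in $G$. Its associated projections $\Pi_0(z)$ satisfy*

$$\|\Pi_0(z)\|\le\frac{2\epsilon}{\operatorname{dist}(z,\partial G)}\qquad(z\in G).$$

*Proof.* We identify $\mathcal X$ with $\mathbf C^n$ and let $Q_0$ vanish on $\mathcal X^\perp$. Let the $n\times m$ matrix $V$ contain an orthonormal basis of $\mathcal V$, and put $X(z)=zV-AV$. For $m\times n$ matrices $L$ with $LV$ nonsingular, define

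$$\Phi(L)=\frac1a\iint_G\log|\det LX(z)|+\log|\det LV|-\log\det LL^*,$$

where the integral is with respect to area. Multiplying $L$ on the left by a nonsingular matrix does not change $\Phi$, so we may normalize $LV=I$. Then $\det LX(z)$ is a monic polynomial of degree $m$, and $\Phi$ is finite and continuous. Moreover, $LL^*\ge I$ and

$$|\det LX(z)|\le(\det LL^*)^{1/2}\|X(z)\|^m .$$

Hence $\Phi(L)\le\text{const}-\log\|L\|$, and $\Phi$ attains its maximum at some $L$ with $LV=I$. We set $Q_0=VL$ and $B_0=Q_0A|_{\mathcal V}$.

Take unit vectors $x\in\mathbf C^n$ and $y\in\ker L$. We compare $L$ with $L(I+txy^*)$ for $t\in\mathbf C$. Put

$$g(z)=y^*\Pi_0(z)x,\qquad g(\infty)=y^*Q_0x .$$

This change multiplies $\det LX(z)$ by $1+tg(z)$ and $\det LV$ by $1+tg(\infty)$. Since $Ly=0$, it multiplies $\det LL^*$ by

$$1+|t|^2x^*L^*(LL^*)^{-1}Lx\le1+|t|^2 .$$

Maximality therefore gives

$$\frac1a\iint_G\log|1+tg|+\log|1+tg(\infty)|\le|t|^2 .$$

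We average over the circle $|t|=s$. By Jensen's formula,

$$\frac1a\iint_G\log^+(s|g|)+\log^+(s|g(\infty)|)\le s^2\qquad(s>0).\tag{3.3}$$

Suppose that $B_0v=\theta v$ with $\theta\in G$ and $\|v\|=1$. The vector $r=(\theta-A)v$ lies in $\ker L$, has norm at least $\epsilon$, and satisfies

$$\Pi_0(z)v=v+\frac r{z-\theta}.$$

Choose $x=v$ and $y=r/\|r\|$. For any $0<\gamma<\epsilon$ we have $|g(z)|\ge\gamma/|z-\theta|$ near $\theta$. For small $s$, the integral in (3.3) is thus at least

$$\iint_{|z-\theta|<s\gamma}\log\frac{s\gamma}{|z-\theta|}=\frac{\pi s^2\gamma^2}2 .$$

This implies $a\ge\pi\epsilon^2/2$, a contradiction. So $G$ contains no Ritz value.

It follows that, for all $x$ and $y$, the function $\log^+(s|g|)$ is subharmonic in $G$. Let $d=\operatorname{dist}(z,\partial G)$ and $\kappa=a/(\pi d^2)\ge1$. The mean value inequality and (3.3) give $\log^+(s|g(z)|)\le\kappa s^2$. Taking $s^2=1/(2\kappa)$, we find $|g(z)|^2\le2e\kappa$. In the same way, $|g(\infty)|^2\le2e$.

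These inequalities bound the components of $\Pi_0(z)x$ and $Q_0x$ in $\ker L$. The components orthogonal to $\ker L$ are the same as that of $x$. Hence

$$\|\Pi_0(z)\|^2\le1+2e\kappa\le4\epsilon^2/d^2,\qquad\|Q_0\|^2\le1+2e\le9 .\qquad∎$$

The second step uses a block form of the maximal volume principle [10]. What matters is that its bound does not involve the dimension $k$.

**LEMMA 3.** *Let $\mathcal U,\mathcal N_1,\dots,\mathcal N_J$ be subspaces of $\mathcal X$, and let $N_j$ be the orthogonal projection onto $\mathcal N_j$. Let $k=\dim\mathcal U$, and suppose that for some $\eta>0$*

$$\max_j\|N_ju\|\ge\eta\|u\|\qquad(u\in\mathcal U).$$

*Then there are matrices $W_j$ with orthonormal columns in $\mathcal N_j$ and matrices $Z_j$ with columns in $\mathcal U$, possibly empty, such that the $W_j$ have $k$ columns in total and*

$$W_i^*Z_j=\delta_{ij}I,\qquad\sum_jZ_jW_j^*u=u\quad(u\in\mathcal U),\qquad\|Z_j\|\le1/\eta .$$

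*Proof.* Let $U$ be a basis of $\mathcal U$. Among all $W=[W_1,\dots,W_J]$ of the stated kind, with any distribution of the $k$ columns among the blocks, choose one that maximizes $|\det W^*U|$. The maximum exists by compactness. It is positive, because the vectors of the $\mathcal N_j$, regarded as functionals, span the dual of $\mathcal U$. We may select a basis among them and orthonormalize it within each block.

Put $[Z_1,\dots,Z_J]=U(W^*U)^{-1}$. This gives the two identities.

Let $u=Z_jc$ with $\|c\|=1$. After a unitary change of the columns of $W_j$, we may assume that $w=W_jc$ is one of them. Then $w^*u=1$, and $u$ is orthogonal to all other columns of $W$.

If $N_iu\ne0$, the unit vector $w'=N_iu/\|N_iu\|$ is orthogonal to all columns of $W_i$ other than $w$. We may therefore delete $w$ from $W_j$ and append $w'$ to $W_i$. By Cramer's rule this multiplies $|\det W^*U|$ by $|w'^*u|=\|N_iu\|$. Thus $\|N_iu\|\le1$ for all $i$, and $\|u\|\le1/\eta$. ∎

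We now combine the lemmas. For later use we assume at first only that $E$ is admissible and that $\sigma_{\mathcal V}\ge\epsilon$ on $\Gamma$.

Let $G$ be the open $\tau$-neighborhood of $\Gamma$, with $\tau=\epsilon/(40\lambda)$. We can cut $\Gamma$ into at most $\ell/\tau$ arcs of length at most $2\tau$. The disks of radius $2\tau$ about their midpoints cover $G$, so its area is at most $4\pi\ell\tau=\pi\epsilon^2/10$. Since $\sigma_{\mathcal V}\ge\epsilon/2$ on $G$, Lemma 2 applies with $\epsilon/2$ in place of $\epsilon$. It gives $Q_0$ and $B_0$ with

$$\|\Pi_0(\zeta)\|\le M:=40\lambda,\qquad\|(\zeta-B_0)^{-1}Q_0\|\le M/\epsilon\qquad(\zeta\in\Gamma).\tag{3.4}$$

Let $R$ be the spectral projection of $B_0$ for its eigenvalues in $E$. Then

$$\mathcal U=\ker R\subset\mathcal V$$

is the invariant subspace that belongs to the unwanted Ritz values.

The next proposition relocates these values by prescribing left eigenvectors, as is done in robust pole assignment [15].

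**PROPOSITION 4.** *In this situation, suppose that for some $0<\eta\le1$*

$$\max_{\zeta\in\Gamma}d_\zeta(u)\ge\eta\|u\|\qquad(u\in\mathcal U).\tag{3.5}$$

*Then there is a projection $Q$ onto $\mathcal V$, with test space in $\mathcal X$ and all Ritz values in $E$, such that*

$$\|f(B)Q\|\le27\lambda^3\eta^{-2}\|f\|_E$$

*for all $f$ analytic near $E$.*

*Proof.* For $\zeta'\in\Gamma$, the minimizer $v$ in $d_{\zeta'}(u)$ satisfies $\|(\zeta'-A)v\|\le\|u\|$, and hence $\|v\|\le\|u\|/\epsilon$. Therefore

$$d_\zeta(u)\le d_{\zeta'}(u)+|\zeta-\zeta'|\,\|u\|/\epsilon .$$

Cut $\Gamma$ into $J\le2\lambda/\eta$ arcs of length at most $\eta\epsilon$, with midpoints $\zeta_j$. By (3.5), $\max_jd_{\zeta_j}(u)\ge\eta\|u\|/2$ on $\mathcal U$.

Let $\mathcal N_j$ be the orthogonal complement of $(\zeta_j-A)\mathcal V$ in $\mathcal X$, so that $d_{\zeta_j}(u)=\|N_ju\|$. Lemma 3 gives $W_j$ and $Z_j$ with $\|Z_j\|\le2/\eta$. With $Q_1=RQ_0$ we define

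$$Q=Q_1+\sum_jZ_jW_j^*(I-Q_1).\tag{3.6}$$

The range of $Q$ lies in $\mathcal V$. For $v\in\mathcal V$ we have $(I-Q_1)v\in\mathcal U$, and so $Qv=v$. Thus $Q$ is a projection onto $\mathcal V$, and it vanishes on $\mathcal X^\perp$.

From $Q_1Z_j=0$ and $W_i^*Z_j=\delta_{ij}I$ we obtain $Q_1Q=Q_1$ and $W_j^*Q=W_j^*$. Consequently, for $v\in\mathcal V$,

$$Q_1Bv=Q_1Av=B_0Q_1v,\qquad W_j^*Bv=W_j^*Av=\zeta_jW_j^*v .\tag{3.7}$$

By (3.6), a vector $v\in\mathcal V$ is determined by $Q_1v$ and the $W_j^*v$. Hence every eigenvalue of $B$ is either an eigenvalue of $B_0$ in $E$ or one of the $\zeta_j$.

The relations (3.7) also give $W_j^*f(B)Q=f(\zeta_j)W_j^*$ and

$$Q_1f(B)Q=F:=\frac1{2\pi i}\int_\Gamma f(\zeta)(\zeta-B_0)^{-1}Q_0\,d\zeta .$$

Inserting these into $f(B)Q=Qf(B)Q$, we arrive at

$$f(B)Q=F+\sum_jZ_jW_j^*\big(f(\zeta_j)I-F\big).$$

By (3.4), $\|F\|\le\beta\|f\|_E$ with $\beta=20\lambda^2/\pi$. The norm of the right-hand side is therefore at most

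$$\big(\beta+4\lambda\eta^{-2}(1+\beta)\big)\|f\|_E\le27\lambda^3\eta^{-2}\|f\|_E,$$

where we used $\lambda\ge2\pi$ and $\eta\le1$. ∎

*Proof of Theorem 1.* It remains to verify (3.5). For $u\in\mathcal U$ and $P_0=I-\Pi_0$ we have

$$(\zeta-A)^{-1}P_0(\zeta)u=(\zeta-A)^{-1}u-(\zeta-B_0)^{-1}u .$$

The last term is analytic in a neighborhood of $E$, and the spectrum of $A$ lies in $E$. Integration over $\Gamma$ yields

$$u=\frac1{2\pi i}\int_\Gamma(\zeta-A)^{-1}P_0(\zeta)u\,d\zeta .$$

By (2.1), (3.1), and (3.4),

$$\|u\|\le\frac{\lambda M}{2\pi}\max_{\zeta\in\Gamma}d_\zeta(u).$$

Thus (3.5) holds with $\eta=\pi/(20\lambda^2)$. Since $27(20/\pi)^2<1100$, Proposition 4 gives (3.2). ∎

The set $E$ can always be chosen close to a pseudospectrum. Let $\|A\|\le1$ and $\epsilon\le1/3$. Let $s$ be either $\sigma$ or $\sigma_{\mathcal V}$, and suppose that $s(z_0)\le\epsilon$ at some point $z_0$. Tile the plane by regular hexagons of diameter $\epsilon$, and let $E$ be the union of the closed hexagons that meet $\{s\le2\epsilon\}$.

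Since three hexagons meet at each vertex, the boundary of $E$ consists of disjoint polygons. Since $s(z)\ge|z|-1$, at most $C\epsilon^{-2}$ hexagons are used. Thus $E$ is admissible, it contains the disk $|z-z_0|\le\epsilon$, and

$$s\le3\epsilon\ \text{ on }E,\qquad s>2\epsilon\ \text{ outside the interior of }E,\qquad\lambda\le C\epsilon^{-2}.\tag{3.8}$$

With $s=\sigma$, Theorem 1 takes the following form.

**COROLLARY 5.** *Let $\|A\|\le1$ and $0<\epsilon\le1/3$. Every finite-dimensional subspace has a projection whose Ritz values lie in $\Lambda_{3\epsilon}$ and for which*

$$\|f(B)Q\|\le C\epsilon^{-14}\max_{\Lambda_{3\epsilon}}|f|$$

*for all $f$ analytic near $\Lambda_{3\epsilon}$.*

## 4. Error bounds and comparison of residuals

In this section $E$ is admissible, (3.1) holds, and $Q$ and $K$ are those of Theorem 1. We put

$$c(z)=K\,\frac{\|z-A\|}{\operatorname{dist}(z,E)}\qquad(z\notin E).$$

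**THEOREM 6.** *For every right-hand side $b$ and every $z\notin E$,*

$$\|x(z)-x_m(z)\|\le c(z)\min_{v\in\mathcal V}\|x(z)-v\|,\qquad\|b-(z-A)x_m(z)\|\le c(z)\,d_z(b).\tag{4.1}$$

*Proof.* The map $x(z)\mapsto x_m(z)$ is the projection $(z-B)^{-1}Q(z-A)$ onto $\mathcal V$. Both this projection and $\Pi(z)$ have norm at most $c(z)$. The complementary projections obey the same bound, and they annihilate $\mathcal V$ and $(z-A)\mathcal V$, respectively. ∎

In Hilbert space, let $\mathcal V_n$ be any sequence of finite-dimensional spaces with $\operatorname{dist}(x,\mathcal V_n)\to0$ for all $x$. The corresponding methods have no Ritz values outside $E$. Integrating $f(z)x_m(z)$ over a contour just outside $E$ and using (4.1), we find

$$f(B_n)Q_nb\to f(A)b$$

for every $b$ and every $f$ analytic near $E$. We may take for $f$ the indicator function of a neighborhood of one component of $E$. Hence every component that meets the spectrum of $A$ contains a Ritz value for all large $n$.

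For Krylov spaces the method has the form (2.2).

**THEOREM 7.** *Let $\|b\|=1$, and suppose that the Arnoldi process has produced $V_{m+1}$. There is a vector $y$ with $\|y\|\le K$, depending only on $\widetilde H_m$, $E$, and $\epsilon$, for which the characteristic polynomial $p$ of $\widehat H_m$ has all its zeros in $E$ and the following statements hold.*

(a) *For every $z\notin E$, the residual of $V_m(z-\widehat H_m)^{-1}e_1$ is $p(A)b/p(z)$, and*

$$\|r_m^{\rm GMRES}(z)\|\le\frac{\|p(A)b\|}{|p(z)|}\le c(z)\,\|r_m^{\rm GMRES}(z)\| .\tag{4.2}$$

(b) *For every $f$ analytic near $E$,*

$$\|f(A)b-V_mf(\widehat H_m)e_1\|\le\Big(K+\frac\lambda{2\pi}\Big)\min_{\deg q<m}\|f-q\|_E .$$

*Proof.* The bound on $y$ follows from $\|Q\|\le K$. We have $A^jb=B^jb$ for $j<m$, and $QA^mb=B^mb$. Hence $Qp(A)b=p(B)b=0$.

The vector $p(A)b/p(z)$ thus lies in $\ker Q$ and has the form $b-(z-A)v$ with $v\in\mathcal K_m$. It is therefore the residual, and (4.2) follows from (4.1).

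For (b), write the error as $(f-q)(A)b-(f-q)(B)b$, and use Cauchy's estimate and (3.2). ∎

By (4.2), one polynomial with zeros in $E$ describes the GMRES residual for the given vector $b$ at all shifts outside $E$, up to a factor independent of $m$. Part (b) needs neither convexity nor an assumption on the resolvent of $H_m$.

Since the residuals are collinear, all shifted systems can be restarted together, as in [7]. Let $b_0=b$ and $b_k=p_k(A)b_{k-1}$, where $p_k$ is the polynomial of Theorem 7 for the starting vector $b_{k-1}/\|b_{k-1}\|$. We assume that no cycle terminates with an invariant subspace, in which case the solution would be exact. The residual after $k$ cycles is

$$r^{(k)}(z)=\frac{b_k}{p_1(z)\cdots p_k(z)} .$$

The restarted approximation of $f(A)b$ is $q_k(A)b$, where $q_k$ interpolates $f$ at the zeros of $p_1\cdots p_k$.

**PROPOSITION 8.** *Let $E'$ be a compact set that contains $E$ in its interior and is bounded by a piecewise smooth contour $\Gamma'$ of length $\ell'$. Put*

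$$\varrho_m=\frac\lambda{2\pi}\max_{z\in\Gamma'}\Big(c(z)\min_{\deg q\le m,\ q(z)=1}\|q\|_E\Big).$$

*For $\|b\|=1$ and $f$ analytic near $E'$,*

$$\|f(A)b-q_k(A)b\|\le\frac{\ell'}{2\pi\epsilon}\,\|f\|_{E'}\,\varrho_m^{\,k}.$$

*If $\Gamma'$ lies in the unbounded component of $\mathbf C\setminus E$, then $\varrho_m<1$ for all $m\ge m_0$, where $m_0$ depends only on $E$, $E'$, $\epsilon$, and $\|A\|$.*

*Proof.* By (4.2) and Cauchy's estimate, $\|r^{(k)}(z)\|\le\varrho_m\|r^{(k-1)}(z)\|$ on $\Gamma'$. Hermite's interpolation formula gives

$$f(A)b-q_k(A)b=\frac1{2\pi i}\int_{\Gamma'}f(z)(z-A)^{-1}r^{(k)}(z)\,dz .$$

By the maximum principle, the resolvent bound in (3.1) holds on $\Gamma'$. This proves the estimate.

Let $g_E$ be the Green function of the unbounded component of $\mathbf C\setminus E$ with pole at infinity. The $m$th root of the minimum in $\varrho_m$ tends to $e^{-g_E(z)}<1$, uniformly on compact subsets of that component [18, Chapter 5]. ∎

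Interpolation at Fekete points of $E$ attains the same limiting rate. The additional information here is (4.2): each cycle is within a fixed factor of GMRES for its own starting vector.

## 5. Projection without an enclosure

Theorem 1 takes the set $E$ as input. We now consider methods that know only the restriction of $A$ to $\mathcal V$, which in the Arnoldi case is the matrix $\widetilde H_m$.

To guarantee that a Ritz value $\theta$ lies in $\Lambda_{3\epsilon}$ for every matrix with this restriction, such a method must ensure that $\sigma_{\mathcal V}(\theta)\le3\epsilon$. Indeed, we may redefine $\theta-A$ on $\mathcal V^\perp$ as $\sigma_{\mathcal V}(\theta)$ times an isometry onto the orthogonal complement of $(\theta-A)\mathcal V$. The new matrix has $\sigma(\theta)=\sigma_{\mathcal V}(\theta)$. The trial space must therefore contain an approximate eigenvector. We show that a single one is enough.

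The following lemma finds such a vector in every long Krylov space. It uses the standard formula for the curvature of a holomorphic line bundle; cf. [5].

**LEMMA 9.** *Let $\|T\|\le1$, $\|u\|=1$, $0<\delta\le1$, and $n=\lceil10/\delta^2\rceil$. There are a number $z$ and a unit vector $v=\sum_{j<n}a_jT^ju$ such that*

$$\|(z-T)v\|\le\delta,\qquad\sum_j|a_j|\le(3/\delta)^n .$$

*Proof.* Run the Arnoldi process for $T$ and $u$, and write $v_{j+1}=\phi_j(T)u$. As long as the subdiagonal entries exceed $\delta$, the recurrence shows by induction that the moduli of the coefficients of $\phi_j$ sum to at most $(3/\delta)^j$. Every unit vector in the span of at most $n$ such basis vectors $v_1,v_2,\dots$ then satisfies the required coefficient bound.

If $h_{j+1,j}\le\delta$ for a first index $j\le n$, any unit Ritz vector of $H_j$ has residual at most $\delta$, and we are done. Otherwise put $Y(z)=z\widetilde I-\widetilde H_n$ with $\widetilde I=[I_n,0]^T$. Suppose that the smallest singular value of $Y(z)$ exceeds $\delta$ for every $z$.

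The row vector $\phi=(\phi_0,\dots,\phi_n)$ spans the left null space of $Y$, and differentiation gives $\phi'Y=-\phi\widetilde I$. The component $\phi'_\perp$ of $\phi'$ orthogonal to $\phi$ therefore satisfies $\delta\|\phi'_\perp\|\le\|\phi\|$. It follows that

$$\Delta\log\|\phi\|^2=4\|\phi'_\perp\|^2/\|\phi\|^2\le4/\delta^2 .$$

Hence the mean of $\log\|\phi\|^2$ over $|z|=4$ exceeds its mean over $|z|=2$ by at most $12/\delta^2$.

On the other hand,

$$(\phi_0,\dots,\phi_{n-1})(z-H_n)=h_{n+1,n}\,\phi_n\,e_n^T$$

shows that $|\phi_n|^2\le\|\phi\|^2\le2|\phi_n|^2$ for $|z|\ge2$. The $n$ zeros of $\phi_n$ lie in the closed unit disk. The difference of the two means is thus at least $(2n-1)\log2$. This exceeds $12/\delta^2$, a contradiction. ∎

**THEOREM 10.** *Let $\|A\|\le1$ and $0<\epsilon\le1/3$, and suppose that $\sigma_{\mathcal V}(z_0)\le\epsilon$ for some $z_0$. Put*

$$\Sigma=\{z:\sigma_{\mathcal V}(z)\le3\epsilon\}\subset\Lambda_{3\epsilon}.$$

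*There is a projection $Q$ onto $\mathcal V$, constructed from $\epsilon$ and $A|_{\mathcal V}$ alone, whose Ritz values lie in $\Sigma$ and for which*

$$\|f(B)Q\|\le\exp\big(C\epsilon^{-6}\log(1/\epsilon)\big)\max_\Sigma|f|$$

*for all $f$ analytic near $\Sigma$. For a Krylov space $\mathcal V=\mathcal K_m$, the hypothesis on $z_0$ holds whenever $m\ge10/\epsilon^2$.*

*Proof.* The last statement follows from Lemma 9. For the rest, let $E$ be the set in (3.8) for $s=\sigma_{\mathcal V}$. By Proposition 4 it suffices to prove (3.5) with $\eta=\exp(-C\epsilon^{-6}\log(1/\epsilon))$.

Put

$$T=B_0|_{\mathcal U},\qquad D=(A-B_0)|_{\mathcal U},\qquad\mu=M/\epsilon\le C\epsilon^{-3}.$$

Since $T$ has no eigenvalue in $E$, (3.4) and the maximum principle give $\|(z-T)^{-1}\|\le\mu$ on $E$. Outside $E$ we have $\sigma_{\mathcal V}\ge\epsilon\ge1/\mu$. Together these facts imply

$$\|v\|\le\mu\big(\|(z-T)v\|+\|Dv\|\big)\qquad(z\in\mathbf C,\ v\in\mathcal U).\tag{5.1}$$

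Let $u\in\mathcal U$ be a unit vector, and put $h=\max_\Gamma\|P_0(\zeta)u\|$. The function

$$P_0(\zeta)u=D(\zeta-T)^{-1}u$$

is analytic near $E$. With $S=(z_0-T)^{-1}$, Cauchy's estimate on the disk $|\zeta-z_0|\le\epsilon$ gives

$$\|DS^{j+1}u\|\le h\,\epsilon^{-j}\qquad(j\ge0).$$

Now take $\delta=1/(10\mu)$ and $n=\lceil10/\delta^2\rceil\le C\epsilon^{-6}$. Since $|z_0|\le2$ and $\|T\|\le3$, the operator $T_1=(z_0-T)/5$ has norm at most 1, and $\|S^nu\|\ge5^{-n}$. The unit vector $u_1=S^nu/\|S^nu\|$ therefore satisfies

$$\|DT_1^ju_1\|\le(5/\epsilon)^nh\qquad(0\le j<n).$$

Lemma 9, applied to $T_1$ and $u_1$, gives a number $z$ and a unit vector $v\in\mathcal U$ with

$$\|(z-T)v\|\le5\delta=\frac1{2\mu},\qquad\|Dv\|\le\Big(\frac{15}{\delta\epsilon}\Big)^nh .$$

By (5.1), $h\ge(2\mu)^{-1}(\delta\epsilon/15)^n$. Finally, $h\le M\max_\Gamma d_\zeta(u)$ by (2.1) and (3.4). This proves (3.5) with the required $\eta$. ∎

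In contrast to Corollary 5, no polynomial bound is possible here.

**PROPOSITION 11.** *For every sufficiently small $\epsilon$ there are a matrix $A$ with $\|A\|=1$ and a subspace $\mathcal V$ containing an eigenvector of $A$, such that every projection onto $\mathcal V$ with all Ritz values in $\Sigma$ satisfies*

$$\|Q\|\ge\exp\big(1/(50\epsilon^2)\big).$$

*Proof.* Let $n=\lfloor1/(10\epsilon^2)\rfloor$. On an orthonormal basis $e_0,\dots,e_{n+1}$ define

$$Ae_0=e_0,\qquad Ae_j=\sqrt{j/n}\;e_{j+1}\quad(1\le j\le n),\qquad Ae_{n+1}=0,$$

and let $\mathcal V=\operatorname{span}(e_0,\dots,e_n)$. For $v\in\operatorname{span}(e_1,\dots,e_n)$ and all $z$,

$$\|(z-A)v\|^2-\|(z-A)^*v\|^2=\|Av\|^2-\|A^*v\|^2=\|v\|^2/n .$$

Thus $\sigma_{\mathcal V}(z)\ge\min(n^{-1/2},|z-1|)$. Since $n^{-1/2}>3\epsilon$, every Ritz value in $\Sigma$ is within $n^{-1/2}$ of 1.

We have $Be_0=e_0$. Let $p$ be the characteristic polynomial of the operator induced by $B$ on $\mathcal V/\operatorname{span}(e_0)$. It is monic of degree $n$, and $|p(0)|\ge(1-n^{-1/2})^n$.

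The vector $Qp(A)e_1=p(B)e_1$ is a multiple of $e_0$. Taking its $e_1$ component gives $e_1^*QA^ne_1=-p(0)$. Since $\|A^ne_1\|^2=n!/n^n$, Stirling's formula yields

$$\|Q\|\ge(1-n^{-1/2})^n\,(n^n/n!)^{1/2}\ge e^{n/4}$$

for large $n$, and the claim follows. ∎
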